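\documentclass[draftclsnofoot,onecolumn,journal,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,mathrsfs,cite}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\En}{\mathfrak{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\title{The Energy Cost of an Unknown Load in Single-Class Server Farms with Arbitrary Power Functions and Exponential Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much energy a large server farm must lose by not knowing its future load. The farm has $I$ clusters of servers. Each server holds at most $C$ jobs, and its power is an arbitrary non-decreasing function of the number it holds. Jobs belong to one class, have exponential sizes, arrive at arbitrary times and cannot be moved. The benchmark is the best policy that knows all arrival times in advance. When every job is served at the same speed, we prove that the best achievable worst-case ratio to this benchmark in the large-farm limit is $(1+o(1))\ln\ln C$, for fixed $I$ and $C\to\infty$. A scalable randomized policy that uses no arrival rates attains this ratio, whereas policies with fixed indices cannot guarantee less than $\sqrt C$. The upper bound extends to general service rates if the benchmark is slowed by the ratio of the largest to the smallest speed of a job, and no smaller slowdown suffices in general. With several job classes, or with deterministic job sizes, no finite ratio can be guaranteed.
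\end{abstract}

\begin{IEEEkeywords}
Job assignment; energy efficiency; time-varying load; index policy; competitive ratio.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{S}{ervers} use much of the electricity supplied to data centers, and the power of a server is often neither linear nor convex in its load. Fu, Wang, Wang and Zukerman \cite{fu2021} therefore studied a farm in which a server has a separate power mode for each number of jobs that it holds, and a job stays where it is first placed. They derived an index policy, Multiple Power Modes with Priorities (MPMP), and established its asymptotic optimality as the farm grows. Their result assumes exponential job sizes, a unimodality condition on the power modes, and either one job class or heavy traffic. It also assumes Poisson arrivals at constant, known rates.

Real loads are not constant. The Google trace on which MPMP is tested in \cite{fu2021} changes from hour to hour, and the theory there does not cover it. Such variation changes which decisions are good. A server that has been filled keeps drawing power until it drains, so the cheapest mode for a lasting load may be very expensive for a short surge. With many power modes this conflict occurs on many time scales at once. The dispatcher has to commit itself before it learns which time scale matters.

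In this paper we drop all assumptions on the arrival times and require only that power be non-decreasing in the number of jobs. We compare a policy that sees only the past with the best policy that has a perfect forecast of all arrivals. Unless stated otherwise, there is one job class and job sizes are exponential. Let $I$ be the number of clusters and $C$ the largest capacity of a server. Our contributions are the following.
\begin{itemize}
\item We give a randomized policy, \emph{Multiple Power Modes with Reinforcement} (MPMR). It uses no arrival rates, and its work per job does not grow with the number of servers. When all jobs are served at the same speed, its expected energy on every arrival sequence is at most
\[
\ln H+2\ln(2+\ln H)+4
\]
times that of the best policy with a forecast, plus a term of square-root order, where $H\le I(1+\ln C)$. The factor does not depend on the power functions (Theorem~\ref{thm:upper}).

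\item Even with one cluster and equal speeds, no policy without a forecast can guarantee a factor below $\ln\ln C-O(1)$ (Theorem~\ref{thm:lower}). For equal speeds and fixed $I$, the optimal factor in the large-farm limit is thus $(1+o(1))\ln\ln C$, and MPMR attains the leading constant.

\item Policies with fixed indices and a fixed order for ties between clusters, a class that includes MPMP, cannot guarantee a factor below $\sqrt C$. This holds already for two clusters with convex power functions (Proposition~\ref{prop:index}).

\item We examine each assumption. With general service rates, the upper bound holds against a benchmark slowed by the ratio $\kappa$ of the largest to the smallest speed of a job, and a smaller slowdown does not suffice in general. With equal speeds and a job-size hazard rate that varies by a factor $\chi$, a variant of MPMR loses at most a further factor $\chi$. With several job classes, or with deterministic sizes, no finite factor can be guaranteed (Theorem~\ref{thm:upper} and Propositions~\ref{prop:hazard} and~\ref{prop:necessary}).
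\end{itemize}

These are worst-case guarantees. We do not claim that MPMR is asymptotically optimal under a constant load.

Section~\ref{sec:related} reviews related work and the ideas that we borrow. Sections~\ref{sec:model} and~\ref{sec:problem} define the model and the problem. Section~\ref{sec:policy} constructs MPMR, Section~\ref{sec:ratio} states the bounds, and Section~\ref{sec:sensitivity} examines the assumptions. Section~\ref{sec:conclusion} concludes. The main proofs are in the appendices.

\section{Other Related Work}\label{sec:related}

Index policies for restless bandits go back to Whittle \cite{whittle}, and their asymptotic optimality to Weber and Weiss \cite{weber}. Fu and Moran \cite{fumoran} applied them to farms with two power modes. Hong \emph{et al.} \cite{hongbandit} obtained asymptotically optimal policies for restless bandits without assuming a global attractor. Goldsztajn, Borst and van Leeuwaarden \cite{goldsztajn} gave asymptotically optimal policies for server pools with equal job speeds and concave utilities, which correspond to convex power functions. Stolyar and Zhong \cite{stolyar} and Hong, Xie and Wang \cite{hongpacking} minimized the number of occupied servers in large systems. These guarantees concern a stationary environment.

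Arbitrary arrivals are the subject of competitive analysis. Bansal, Chan and Pruhs \cite{bcp} and Gupta, Krishnaswamy and Pruhs \cite{gkp} treat arbitrary power functions for the sum of energy and delay. There the scheduler chooses the speed of each processor, whereas here the power mode is forced by the jobs present. For permanent assignments with costs $x^p$, the optimal deterministic ratio grows faster than exponentially in $p$; see \cite{linag}. In dynamic bin packing with adversarial durations, the ratio grows with the spread of the durations even when they are revealed on arrival \cite{azar}. In data-center right-sizing \cite{lin}, load can be redistributed freely and servers have explicit switching costs. For $d$ server types with constant operating costs, Albers and Quedenfeld \cite{albers} obtain the optimal deterministic ratio $2d$ and a randomized ratio of about $1.58d$. We know of no earlier competitive guarantee for the model of \cite{fu2021} with arbitrary power functions.

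The closest problem mathematically is Meyerson's parking permit problem \cite{meyerson}. For $K$ permit types, Coester and Turoczy \cite{coester} showed that its randomized ratio is $\ln K+\ln\ln K+O(1)$. Our lower bound uses nested phases as in \cite{meyerson}, and its recursion is a weakened form of the one in \cite{coester}. We prove the version that we need, and we realize about $\ln C/\ln\ln C$ permit types within a single power function.

Multiplicative updates and entropy-like potentials are standard in online covering \cite{bn,bcn}, where they give ratios logarithmic in the number of variables in a constraint. Here that number would be of order $IC$. Our upper bound adds two ideas. First, departures cannot raise a suitable potential beyond an error term, for any non-decreasing power function. Second, harmonic initial weights replace $IC$ by about $I\ln C$. The bookings in our policy resemble the virtual jobs of \cite{hongpacking}. Comparison with a slowed benchmark is due to Kalyanasundaram and Pruhs \cite{kp}.

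\section{Model}\label{sec:model}

Write $[N]=\{1,\ldots,N\}$ and $x^+=\max\{x,0\}$. We use the farm of \cite{fu2021} with a single job class, and we call its servers \emph{components}. Cluster $i\in[I]$ has $hM_i$ identical components, where $M_i$ and the \emph{scaling parameter} $h$ are positive integers. Each of them holds at most $C_i$ jobs, and $C=\max_iC_i$.

A component of cluster $i$ with $n$ jobs has service rate $\mu_i(n)$ and power $\varepsilon_i(n)$. Both are non-decreasing in $n$, with $\mu_i(0)=0$ and $\mu_i(1)>0$. Idle power is the same under all policies, so we subtract it and take $\varepsilon_i(0)=0$. Job sizes are independent, exponential with unit mean, and unknown to the dispatcher. A component with $n$ jobs thus completes one at rate $\mu_i(n)$. Define
\begin{equation}\label{eq:kappa}
\kappa\coloneqq\frac{\max_{i,n}\mu_i(n)/n}{\min_{i,n}\mu_i(n)/n},
\qquad
H\coloneqq\sum_{i\in[I]}\sum_{n\in[C_i]}\frac1n\le I(1+\ln C),
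\end{equation}
where $n$ ranges over $[C_i]$. We say that the farm has \emph{equal speeds} if $\kappa=1$. This is the case, for example, when each job runs on its own core and all cores are equally fast.

An \emph{arrival sequence} $\bm t=(t_1\le\cdots\le t_A)$ lists $A\ge1$ arrival times in an interval $[0,T]$. Simultaneous arrivals, which we call a \emph{burst}, are handled one at a time. The farm starts empty. Each job must be assigned on arrival to a component with a vacancy, and it stays there until completion. As in \cite{fu2021}, a job is lost only if all components are full.

Let $N_j(t)$ be the number of jobs on component $j$, let $i_j$ be its cluster, and let $|\bm N(t)|=\sum_jN_j(t)$. With equal speeds, the law of the process $|\bm N|$ is the same under all policies, and so is the throughput.

\section{Optimization Problem}\label{sec:problem}

An \emph{online policy} assigns each job using the history up to its arrival and private randomization. A \emph{forecast policy} may also use the whole sequence $\bm t$. The energy of a policy $\phi$ is
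\begin{equation}
\En^\phi(\bm t)\coloneqq\Ex\int_0^\infty\sum_j\varepsilon_{i_j}(N_j(t))\,dt.
\end{equation}
For $s\ge1$, let $\En^*_s(\bm t)$ be the infimum of the energy over forecast policies in the farm whose service rates are $\mu_i(n)/s$ and whose power functions are unchanged. Write $\En^*=\En_1^*$. With equal speeds, minimizing energy is equivalent to maximizing energy efficiency, the ratio of throughput to energy.

\begin{definition}\label{def:competitive}
A family of online policies $(\phi_h)_{h\ge1}$ is \emph{$\rho$-competitive with slowdown $s$} if, for all $T,\Lambda>0$,
\begin{equation}
\limsup_{h\to\infty}\ \frac1h\sup_{\bm t}\Bigl(\En^{\phi_h}(\bm t)-\rho\,\En^*_s(\bm t)\Bigr)\le0,
\end{equation}
where the supremum is over sequences of at most $\Lambda h$ arrivals in $[0,T]$. When $s=1$, we say \emph{$\rho$-competitive}.
\end{definition}

The \emph{optimal ratio} of a farm is the infimum of the $\rho\ge1$ for which a $\rho$-competitive family exists. Let $\rho^*(I,C)$ be the supremum of the optimal ratio over farms with equal speeds, at most $I$ clusters and capacities at most $C$. It measures how much a perfect load forecast can be worth in a large farm.

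\section{Multiple Power Modes with Reinforcement (MPMR)}\label{sec:policy}

\subsection{Admission Prices}

For $n\in[C_i]$, define the \emph{price}
\begin{equation}
w_i(n)\coloneqq\varepsilon_i(n)/\mu_i(n).
\end{equation}
It is the expected energy that a component uses during one uninterrupted stay in state $n$.

\begin{lemma}\label{lem:price}
Let $V(t)\in\{0,\ldots,C_i\}$ start at $0$, drop from $n$ to $n-1$ with intensity $\mu_i(n)$, and make a bounded number of upward jumps, all in $[0,T]$. Charge $\sum_{n=a+1}^bw_i(n)$ for an upward jump from $a$ to $b$. Then the expected total charge equals $\Ex\int_0^\infty\varepsilon_i(V(t))\,dt$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:price}. It shows that the energy of a policy is the expected sum of the prices of its admissions. Prices need not increase with $n$, so a cheap state may be reachable only through expensive ones.

\subsection{The Policy}

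To pass through expensive states, MPMR may \emph{book} vacant slots of a component for later jobs. The \emph{level} $V_j$ of component $j$ is $N_j$ plus its number of bookings. One of its bookings expires at rate $\mu_{i_j}(V_j)-\mu_{i_j}(N_j)$, so that $V_j$ drops at total rate $\mu_{i_j}(V_j)$. Bookings are only records kept by the dispatcher. They use no power and block no job. Let
\begin{equation}
X_{i,n}\coloneqq\bigl|\{j: i_j=i,\ V_j\ge n\}\bigr|,\qquad
\eta\coloneqq\frac1{2+\ln H},\qquad \gamma\coloneqq\frac\eta H.
\end{equation}

\begin{definition}
When a job arrives and the farm is not full, MPMR applies the first of the following rules that is possible.
\begin{enumerate}
\item If there is a booking, the job takes the booked slot.
\item If a non-full component $j$ has $\varepsilon_{i_j}(N_j+1)=0$, the job goes there.
\item A \emph{move} $(i,a,b)$ is drawn as described below. The job goes to a component of cluster $i$ that has $a$ jobs, and $b-a-1$ further slots of that component are booked.
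\end{enumerate}
\end{definition}

Under the third rule, all levels equal the actual occupancies. Let $m_i$ be the lowest level in cluster $i$, and let $\mathscr U=\{(i,n):m_i<n\le C_i\}$. This set is non-empty, and $w_i(n)>0$ on it because the second rule does not apply. Define
\begin{equation}\label{eq:weights}
D\coloneqq1+\sum_{(i,n)\in\mathscr U}X_{i,n},\qquad
v_{i,n}\coloneqq X_{i,n}+\frac{\gamma D}{n-m_i}\quad\text{for }(i,n)\in\mathscr U.
\end{equation}

Suppose that some component of cluster $i$ has level $a<C_i$. Let $c$ be the next higher level present in the cluster, or $C_i$ if there is none. The \emph{run} of $(i,a)$ consists of the pairs $(i,n)$ with $a<n\le c$. The runs partition $\mathscr U$, and $X_{i,n}$ is constant on each run.

For each run, take the least concave majorant of the points
\[
\Bigl(\sum_{k=a+1}^nw_i(k),\ \sum_{k=a+1}^nv_{i,k}\Bigr),\qquad n=a,\ldots,c.
\]
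Let $r_{i,n}$ be its slope between the abscissas of points $n-1$ and $n$. These slopes are positive and non-increasing along the run, and
\begin{equation}\label{eq:majorant}
\sum_{k=a+1}^nr_{i,k}w_i(k)\ge\sum_{k=a+1}^nv_{i,k}\quad(a<n\le c),\qquad\text{with equality at }n=c.
\end{equation}
Give the move $(i,a,b)$ weight $r_{i,b}-r_{i,b+1}$ for $a<b<c$, and weight $r_{i,c}$ for $b=c$. Draw a move from all runs with probability proportional to its weight. If $Z$ is the total weight, then
\begin{equation}\label{eq:marginal}
\mathbb P\{\text{the move raises }X_{i,n}\text{ by one}\}=r_{i,n}/Z,\qquad(i,n)\in\mathscr U.
\end{equation}

{\bf Remark.} The probability of choosing a component in state $(i,a)$ is proportional to
\[
r_{i,a+1}=\max_{a<b\le c}\frac{v_{i,a+1}+\cdots+v_{i,b}}{w_i(a+1)+\cdots+w_i(b)}.
\]
This resembles an index, but it is reinforced by the number of components already using the higher modes. A mode that drains slowly accumulates weight while the load persists, and loses it when the load goes away. Concave majorants can be computed in linear time. With one list of components for each cluster and level, a decision takes $O(\sum_iC_i)$ arithmetic operations for every $h$.

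\section{The Optimal Competitive Ratio}\label{sec:ratio}

Define
\begin{equation}
\bar\rho\coloneqq\ln H+2\ln(2+\ln H)+4.
\end{equation}

\begin{theorem}\label{thm:upper}
Consider a farm of Section~\ref{sec:model}, with one job class and exponential job sizes. There is a constant $B$, depending only on $I$ and the functions $\mu_i$ and $\varepsilon_i$, such that, for every $h$ and every sequence $\bm t$ of $A$ arrivals in $[0,T]$,
\begin{equation}\label{eq:upper}
\En^{\rm MPMR}(\bm t)\le\bar\rho\,\En^*_\kappa(\bm t)+B\sqrt{A(T+1)}.
\end{equation}
In particular, MPMR is $\bar\rho$-competitive with slowdown $\kappa$, and it is $\bar\rho$-competitive when speeds are equal.
\end{theorem}

The theorem is proved in Appendix~\ref{app:upper}. Per job, the additive term is $B$ divided by the square root of the mean arrival rate $A/(T+1)$. It therefore does not worsen over a long horizon.

\begin{theorem}\label{thm:lower}
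There is an absolute constant $c_0$ with the following property. For all sufficiently large $C$, there is a farm with one cluster, capacity at most $C$ and $\mu_1(n)=n$ in which every $\rho$-competitive family has $\rho\ge\ln\ln C-c_0$.
\end{theorem}

The theorem is proved in Appendix~\ref{app:lower}. It covers randomized policies with unlimited memory and computation. The arrival sequence in the proof depends on the policy, but not on its random choices or on the job sizes. Together with \eqref{eq:kappa}, the two theorems give the following.

\begin{corollary}
For fixed $I$ and $C\to\infty$,
\begin{equation}
\ln\ln C-O(1)\le\rho^*(I,C)\le\ln\ln C+2\ln\ln\ln C+O(1).
\end{equation}
\end{corollary}

We next state the guarantee in terms of energy efficiency, taken as the expected number of completed jobs divided by the expected energy.

\begin{corollary}
Suppose that speeds are equal and $\varepsilon_i(1)>0$ for all $i$. Let arrivals on $[0,T]$ be Poisson with rate $h\lambda(t)$, where $0<\int_0^T\lambda(t)\,dt<\infty$. As $h\to\infty$, the energy efficiency of MPMR is at least $1/\bar\rho-o(1)$ times that of any forecast policy.
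\end{corollary}

To see this, average \eqref{eq:upper} over the arrivals. The additive term is $O(\sqrt h)$. Every policy admits at least $\min\{A,h\}$ jobs at positive prices, so its energy is at least a constant times $h$. All policies have the same throughput. Since $\bar\rho\ge1$, the conclusion also holds when a common idle energy is added to all policies.

An \emph{index policy} attaches a fixed number to each pair of a cluster and a state, and sends each job to a non-full component with the largest number. We require ties between clusters to follow a fixed order of the clusters. Ties within a cluster may be broken in any way, and the numbers may depend on $h$. MPMP, with lowest-label tie-breaking and components labeled cluster by cluster, is such a policy for any nominal arrival rate.

\begin{proposition}\label{prop:index}
For every $C\ge2$, there is a farm with two clusters, capacities $C$ and $1$, equal speeds and convex power functions in which no family of index policies is $\rho$-competitive for $\rho<\sqrt C$.
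\end{proposition}

The proposition is proved in Appendix~\ref{app:index}. For linear service rates, convexity of the power function is the unimodality condition of \cite{fu2021}. The loss thus arises even for the power functions that the stationary theory covers.

{\bf Remark.} The farms in Theorem~\ref{thm:lower} and Proposition~\ref{prop:index} have states of zero power, while \cite{fu2021} assumes $\varepsilon_i(1)>\varepsilon_i(0)$. Adding $\delta n$ to every $\varepsilon_i(n)$ raises every price by $\delta$. The sequences in the proofs have $O(h)$ jobs, so any $\rho$ strictly below the stated bounds remains unattainable when $\delta>0$ is small enough.

\section{Sensitivity to the Assumptions}\label{sec:sensitivity}

We first allow other job-size distributions. Policies may now observe how long each job has been in service.

\begin{proposition}\label{prop:hazard}
Suppose that there is one job class, every job is served at unit speed, and the sizes are i.i.d. with a known hazard rate taking values in $[\theta,\chi\theta]$, where $\theta>0$. Then there are an online variant $\phi$ of MPMR and a constant $B$, independent of $h$ and $\bm t$, such that
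\[
\En^\phi(\bm t)\le\chi\bar\rho\,\En^*(\bm t)+B\sqrt{A(T+1)}.
\]
\end{proposition}

The proposition is proved in Appendix~\ref{app:hazard}. The next result shows that the restrictions in Theorem~\ref{thm:upper} cannot simply be removed. As in \cite{fu2021}, a job class is specified by the set of clusters that can serve it.

\begin{proposition}\label{prop:necessary}
Let $\rho\ge1$. In each of the following settings, there is a farm with $I\le3$ and $C\le2$ in which no online family is $\rho$-competitive with slowdown $s$:
\begin{enumerate}
\item[(a)] one class, exponential sizes, any given $\kappa>1$ and any $s\in[1,\kappa)$;
\item[(b)] three classes, exponential sizes, equal speeds and any $s\ge1$;
\item[(c)] one class, deterministic sizes, every job served at unit speed, and $s=1$.
\end{enumerate}
\end{proposition}

The proposition is proved in Appendix~\ref{app:necessary}. By part (a) and Theorem~\ref{thm:upper}, $\kappa$ is exactly the slowdown needed for a guarantee that is independent of the power functions. Part (c) contrasts with the simulations in \cite{fu2021}, where the job-size distribution has little effect under a constant load.

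\section{Conclusions}\label{sec:conclusion}

We have considered large single-class farms with exponential job sizes and arbitrary non-decreasing power functions. With equal speeds and a fixed number of clusters, a perfect load forecast is worth a factor $(1+o(1))\ln\ln C$ in the worst case. MPMR attains this factor without estimating the load, while fixed indices can lose a factor $\sqrt C$. For general service rates, we have identified the slowdown of the benchmark that is necessary and sufficient for a guarantee of this kind.

We have not determined the dependence of $\rho^*(I,C)$ on $I$, or its second-order term in $C$. Our bound is also uninformative at low arrival rates, where its additive term dominates.

\appendices

\section{Proof of Lemma~\ref{lem:price}}\label{app:price}

Fix $n\in[C_i]$, and let $U_n$ count the upward jumps from some $a$ to some $b$ with $a<n\le b$. The process eventually returns to $0$ and moves down in unit steps. Hence $U_n$ is also the number of drops from $n$ to $n-1$. These drops have intensity $\mu_i(n)\mathbf 1\{V(t)=n\}$, so
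\[
\Ex U_n=\mu_i(n)\,\Ex\int_0^\infty\mathbf 1\{V(t)=n\}\,dt.
\]
Multiply by $w_i(n)$ and sum over $n$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $\bm t$ and a forecast policy for the farm slowed by $\kappa$. Call this system the \emph{benchmark}. Let $\bm N^*$ be its state and $\En^{\rm b}$ its energy. Let $X^*_{i,n}$ count its components in cluster $i$ with at least $n$ jobs. Constants in $O(\cdot)$ depend only on $I$ and the functions $\mu_i$ and $\varepsilon_i$.

\subsection{Coupling}

We construct the two systems so that
\begin{equation}\label{eq:order}
|\bm N(t)|\le|\bm N^*(t)|\quad\text{for all }t.
\end{equation}
While the inequality is strict, their departures are independent. Suppose that equality holds, and let $Q$ and $Q^*$ be their total departure rates. With $\underline\mu=\min_{i,n}\mu_i(n)/n$, the definition of $\kappa$ gives $Q\ge\underline\mu|\bm N|\ge Q^*$. At rate $Q^*$ both systems lose a job, and at rate $Q-Q^*$ only the MPMR system does. In each system, the component is drawn independently in proportion to its service rate. Each system then has its correct law. Arrivals preserve \eqref{eq:order}, because the total capacities agree and only a full farm loses a job.

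\subsection{The Potential}

Let $\alpha=1+2\eta$. For $u\ge0$, $x\ge0$ and $y>0$, define
\[
\psi(u)=\frac{(\alpha-\eta u)^+}{u+\gamma},\qquad
\Psi(u)=\int_u^\infty\psi(u')\,du',\qquad
f(y,x)=y\,\Psi(x/y).
\]
Since $\eta\le1/2$ and $H\ge1$, we have $1+\alpha/(\eta\gamma)\le eH/\eta^2$. Writing $\ell=1/\eta=2+\ln H$, we obtain
\begin{equation}\label{eq:Psi0}
\Psi(0)\le\alpha\ln\Bigl(1+\frac\alpha{\eta\gamma}\Bigr)
\le\Bigl(1+\frac2\ell\Bigr)(\ell-1+2\ln\ell)
=\ell+1+2\ln\ell+\frac{4\ln\ell-2}{\ell}\le\bar\rho.
\end{equation}
The last fraction is at most $4e^{-3/2}<1$.

The function $\psi$ is non-increasing, so $\Psi$ is convex, and hence $f$ is non-negative and jointly convex. With $u=x/y$,
\begin{equation}\label{eq:grad}
\partial_xf=-\psi(u),\qquad 0\le\partial_yf=\Psi(u)+u\psi(u)\le\Psi(0)\le\bar\rho.
\end{equation}
Fix $\Delta>0$. Both derivatives are Lipschitz functions of $\min\{x/y,\alpha/\eta\}$. On $\{y\ge\Delta,x\ge0\}$, this minimum is Lipschitz in $(y,x)$ with constant $O(1/\Delta)$. Consequently, if each argument changes by at most one within this region, the change in $f$ equals its first-order approximation up to a \emph{remainder} $O(1/\Delta)$.

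For $1\le n\le C_i+1$, let $y_{i,n}=X^*_{i,n}+\Delta$ and $f_{i,n}=f(y_{i,n},X_{i,n})$, where $X_{i,C_i+1}=X^*_{i,C_i+1}=0$. Define
\[
\Phi=\sum_{i\in[I]}\sum_{n\in[C_i]}w_i(n)f_{i,n}.
\]
Then $\Phi\ge0$, and $\Phi=O(\Delta)$ when both systems are empty.

\subsection{Between Arrivals}

The count $X_{i,n}$ drops by one at rate $\mu_i(n)(X_{i,n}-X_{i,n+1})$. The variable $y_{i,n}$ drops by one at rate $\mu_i(n)(y_{i,n}-y_{i,n+1})/\kappa$. Since $w_i(n)\mu_i(n)=\varepsilon_i(n)$, the drift of $\Phi$, apart from remainders, is
\begin{multline}\label{eq:drift}
\sum_{i,n}\varepsilon_i(n)\Bigl[(X_{i,n+1}-X_{i,n})\,\partial_xf_{i,n}+(y_{i,n+1}-y_{i,n})\,\partial_yf_{i,n}\Bigr]\\
+\Bigl(1-\frac1\kappa\Bigr)\sum_{i,n}\varepsilon_i(n)(y_{i,n}-y_{i,n+1})\,\partial_yf_{i,n}.
\end{multline}
By convexity, the bracket is at most $f_{i,n+1}-f_{i,n}$. Summation by parts gives
\[
\sum_{n=1}^{C_i}\varepsilon_i(n)(f_{i,n+1}-f_{i,n})
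=\varepsilon_i(C_i)f(\Delta,0)-\sum_{n=1}^{C_i}\bigl(\varepsilon_i(n)-\varepsilon_i(n-1)\bigr)f_{i,n}
\le\varepsilon_i(C_i)\bar\rho\Delta,
\]
because $\varepsilon_i$ is non-decreasing. The sum $\sum_{i,n}\varepsilon_i(n)(y_{i,n}-y_{i,n+1})$ is the current power of the benchmark. By \eqref{eq:grad}, the second line of \eqref{eq:drift} is at most $(1-1/\kappa)\bar\rho$ times this power.

There are at most $CA$ level drops under MPMR and at most $A$ benchmark departures, so the remainders total $O(A/\Delta)$. The expected total change of $\Phi$ between arrivals during $[0,T]$ is therefore at most
\begin{equation}\label{eq:between}
(1-1/\kappa)\bar\rho\,\En^{\rm b}+O(\Delta T+A/\Delta).
\end{equation}

\subsection{At Arrivals}

Let the benchmark handle each job first. If it raises a component of cluster $i$ to state $n$, then $\Phi$ increases by at most $\bar\rho w_i(n)$, by \eqref{eq:grad}. The prices in the slowed farm are $\kappa w_i(n)$. By Lemma~\ref{lem:price}, the expected total of these increases is at most
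\begin{equation}\label{eq:bench}
\bar\rho\,\En^{\rm b}/\kappa.
\end{equation}

MPMR acts next. We charge it for raising levels, as in Lemma~\ref{lem:price}. A lost job and the first rule change no level. The second rule changes only a count with zero price. In these cases there is no charge, and $\Phi$ is unchanged.

\begin{lemma}\label{lem:move}
Under the third rule, the conditional expectation of the charge plus the change in $\Phi$ is at most $O(1/\Delta)$.
\end{lemma}

\emph{Proof.} Evaluate all quantities after the benchmark has acted and before MPMR acts. Unless indicated otherwise, sums are over $(i,n)\in\mathscr U$.

The MPMR farm is not full, and the benchmark has either admitted the job or is full. By \eqref{eq:order}, $|\bm N^*|\ge|\bm N|+1$. There are no bookings, so $|\bm N|$ is the sum of $X_{i,n}$ over all pairs. For $n\le m_i$, we have $X^*_{i,n}\le hM_i=X_{i,n}$. Subtracting these pairs gives
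\begin{equation}\label{eq:cover}
\sum y_{i,n}\ge\sum X^*_{i,n}\ge1+\sum X_{i,n}=D.
\end{equation}

Let $\hat y_{i,n}=\min\{y_{i,n},D/(n-m_i)\}$. We claim that
\begin{equation}\label{eq:harmonic}
\sum\hat y_{i,n}\ge D.
\end{equation}
If $\hat y=y$ on $\mathscr U$, this is \eqref{eq:cover}. Otherwise, $y_{i,n}>D/(n-m_i)$ for some $(i,n)\in\mathscr U$. As $y_{i,k}$ is non-increasing in $k$, each of the $n-m_i$ terms $\hat y_{i,k}$ with $m_i<k\le n$ is at least $D/(n-m_i)$. This proves \eqref{eq:harmonic}.

Put $g_{i,n}=\psi(X_{i,n}/y_{i,n})$. We have $v_{i,n}\ge X_{i,n}+\gamma\hat y_{i,n}$ and $g_{i,n}\ge\psi(X_{i,n}/\hat y_{i,n})$. By the definition of $\psi$,
\[
v_{i,n}g_{i,n}\ge\alpha\hat y_{i,n}-\eta X_{i,n}.
\]
Summing, and using \eqref{eq:harmonic} and \eqref{eq:weights}, we get
\begin{equation}\label{eq:gain}
\sum v_{i,n}g_{i,n}\ge(\alpha-\eta)D=D+\gamma HD\ge\sum v_{i,n}.
\end{equation}

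Along a run, $X_{i,n}$ is constant and $y_{i,n}$ is non-increasing, so $g_{i,n}$ is non-increasing. Summation by parts on each run, together with \eqref{eq:majorant}, yields
\begin{equation}\label{eq:abel}
\sum r_{i,n}w_i(n)g_{i,n}\ge\sum v_{i,n}g_{i,n},\qquad
\sum r_{i,n}w_i(n)=\sum v_{i,n}.
\end{equation}
A move changes at most $C$ counts. By \eqref{eq:marginal} and \eqref{eq:grad}, the expected charge plus the expected change in $\Phi$ is
\[
\frac1Z\sum r_{i,n}w_i(n)(1-g_{i,n})+O(1/\Delta).
\]
The sum is non-positive by \eqref{eq:gain} and \eqref{eq:abel}. \hfill$\blacksquare$

\emph{Proof of Theorem~\ref{thm:upper}.} Let $W$ be the total charge of MPMR. Since $N_j\le V_j$ and power is non-decreasing, Lemma~\ref{lem:price} applied to the levels gives $\En^{\rm MPMR}(\bm t)\le\Ex W$. Adding the initial value of $\Phi$, the bounds \eqref{eq:between} and \eqref{eq:bench}, and the bound of Lemma~\ref{lem:move} over all arrivals, we obtain
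\[
0\le\Ex\Phi(T)\le\bar\rho\,\En^{\rm b}-\Ex W+O\bigl(\Delta(T+1)+A/\Delta\bigr).
\]
Take $\Delta=\sqrt{A/(T+1)}$ and then the infimum over forecast policies. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Farm and the Arrival Sequences}

Fix an integer $K\ge2$. For $k\in[K]$, let
\[
R=12K^3,\qquad P_k=R^k,\qquad d_k=R^{5(k-1)},
\]
and put $d_0=0$ and $n_0=Rd_K$. The farm has $h$ components of capacity $\bar C=n_0+d_K=(1+1/R)n_0$, with service rates $\mu(n)=n$. \emph{Band} $k$ consists of the states $n_0+d_{k-1}<n\le n_0+d_k$. The power is zero for $n\le n_0$ and equals $n_0P_k$ in band $k$. The prices in band $k$ thus lie between $P_k/(1+1/R)$ and $P_k$.

A \emph{$k$-phase} starts with a pause of length $Rd_k/n_0$, during which no job arrives. In a $1$-phase, the pause is followed by one burst. In a $k$-phase with $k\ge2$, it is followed by between $1$ and $3R^2$ consecutive $(k-1)$-phases, called its \emph{children}. The arrival sequence is a single $K$-phase. By induction, a $k$-phase lasts at most $2Rd_k/n_0$, because its children together last at most
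\begin{equation}\label{eq:duration}
6R^3d_{k-1}/n_0\le d_k/(Rn_0).
\end{equation}

Each burst has the least number of jobs that brings $\Ex|\bm N|$ to at least $(n_0+1)h$. This number does not depend on the policy and is at most $\bar Ch$. Hence $T$, $A/h$ and the number of bursts are bounded in terms of $K$. After every burst,
\begin{equation}\label{eq:mean}
(n_0+1)h\le\Ex|\bm N|<(n_0+1)h+1.
\end{equation}

An arrival maps $|\bm N|$ to $\min\{|\bm N|+1,\bar Ch\}$, which cannot increase its variance. A pause keeps each job independently with some probability $p$. The variance then becomes $p^2\operatorname{Var}|\bm N|+p(1-p)\Ex|\bm N|$. By induction, the variance never exceeds $\bar Ch$. After every burst, we therefore have
\begin{equation}\label{eq:overflow}
\Ex\bigl(|\bm N|-(n_0+1)h\bigr)^+\le1+\sqrt{\bar Ch}.
\end{equation}

\subsection{A Forecast Policy}

Define the value of a $1$-phase to be $P_1$. For a $k$-phase $\mathcal P$ with $k\ge2$, define
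\[
\val(\mathcal P)=\min\Bigl\{P_k,\sum_{\text{children }\mathcal P'}\val(\mathcal P')\Bigr\}.
\]

\begin{lemma}\label{lem:forecast}
If $\bm t$ is a $K$-phase $\mathcal P$, then $\En^*(\bm t)\le(1+2/R)h\val(\mathcal P)+O(\sqrt h)$, where the implied constant depends only on $K$.
\end{lemma}

\emph{Proof.} Starting from $\mathcal P$, select a $k$-phase if its value is $P_k$, and otherwise repeat this for each of its children. Every burst lies in exactly one selected phase, and the values of the selected phases sum to $\val(\mathcal P)$.

During a selected $k$-phase, give $\lceil h/d_k\rceil$ components the target $n_0+d_k$, and give the others the target $n_0$. Send each job to a component below its target if there is one, and otherwise to any vacancy. The targets sum to at least $(n_0+1)h$. By \eqref{eq:overflow}, the admissions above a target have expected total price $O(\sqrt h)$.

Every other admission with a positive price raises one of the chosen components to a state in $(n_0,n_0+d_k]$, and costs at most $P_k$. For one such component, the number of these admissions is at most $d_k$ plus the number of its departures between the first and last bursts of the phase. By \eqref{eq:duration}, the expected number of these departures is at most $\bar Cd_k/(Rn_0)\le2d_k/R$. The phase thus costs at most $(1+2/R)(h+d_k)P_k$. Sum over the selected phases and apply Lemma~\ref{lem:price}. \hfill$\blacksquare$

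\subsection{The Energy of an Online Policy}

Fix $h$ and an online policy $\phi$. The \emph{band-$k$ content} of a component with $n$ jobs is $\min\{n,n_0+d_k\}-\min\{n,n_0+d_{k-1}\}$. After each burst, define $x_k$ by letting $hx_k$ be the sum of two expectations:
\begin{itemize}
\item the total band-$k$ content at the end of the opening pause of the current $k$-phase;
\item the number of admissions since then that raised a component to a state in band $k$.
\end{itemize}
These deterministic numbers depend only on the part of the input built so far. Each $x_k$ is non-decreasing during a $k$-phase, and $hx_k$ is at least the current expected band-$k$ content. The contents of all bands sum to at least $|\bm N|-n_0h$. By \eqref{eq:mean},
\begin{equation}\label{eq:sumx}
x_1+\cdots+x_K\ge1\quad\text{after every burst.}
\end{equation}
For a $k$-phase $\mathcal P$, let $\cost(\mathcal P)$ be $P_kx_k$, evaluated after its last burst, plus the costs of its children.

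\begin{lemma}\label{lem:online}
If $\bm t$ is a $K$-phase $\mathcal P$, then $h\cost(\mathcal P)\le(1+2/R)\En^\phi(\bm t)$.
\end{lemma}

\emph{Proof.} In $h\cost(\mathcal P)$, each admission into band $k$ is counted once, with weight $P_k$. By Lemma~\ref{lem:price}, admissions contribute at most $(1+1/R)\En^\phi(\bm t)$.

Consider a component with positive band-$k$ content at the end of the opening pause of a $k$-phase. Its content is at most $d_k$. It drew power at least $n_0P_k$ throughout that pause, and so used energy at least $Rd_kP_k$. The opening pauses of different phases are disjoint. Hence the initial contents contribute at most $\En^\phi(\bm t)/R$. \hfill$\blacksquare$

\subsection{Choosing the Phases}

Let $\rho_1=1$ and $\rho_{k+1}=\rho_k+\rho_ke^{-\rho_k}/4$. Since $1+x\le e^x\le1+2x$ on $[0,1]$,
\[
\rho_k/4\le e^{\rho_{k+1}}-e^{\rho_k}\le\rho_k/2.
\]
We have $1\le\rho_k\le k$, so the upper inequality gives $e^{\rho_K}\le K^2$. The lower inequality gives first $e^{\rho_k}\ge k/4$, and then $e^{\rho_K}\ge\frac14\sum_{k<K}\ln(k/4)$. Therefore, as $K\to\infty$,
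\begin{equation}\label{eq:rhoK}
\rho_K\ge\ln(K\ln K)-O(1).
\end{equation}

\begin{lemma}\label{lem:phase}
Whatever input has been built before a $k$-phase begins, the phase $\mathcal P$ can be chosen so that
\[
\val(\mathcal P)\ge P_k/R,\qquad \cost(\mathcal P)\ge\rho_k\,q\,\val(\mathcal P),
\]
where $q=(1-\sum_{j>k}x_j)^+$ is evaluated after its last burst.
\end{lemma}

\emph{Proof.} For $k=1$, this follows from \eqref{eq:sumx}. Let $k\ge2$, and write $\rho=\rho_{k-1}$ and $\rho'=\rho_k$. Append children one at a time, each chosen by the induction hypothesis.

Let $P_kz_m$ be the total value of the first $m$ children. The increments $\delta_m=z_m-z_{m-1}$ lie in $[R^{-2},R^{-1}]$. Let $q_m$ and $\beta_m$ be the values of $q$ and $x_k$ after child $m$. The sequence $q_m$ is non-increasing, and child $m$ costs at least $\rho(q_m-\beta_m)^+P_k\delta_m$.

Let $m_0$, $m_1$ and $m_2$ be the first indices at which $z_m$ reaches $1/R$, $1$ and $3$, respectively. Then $m_2\le3R^2$. It suffices to end the phase at an $m\in[m_0,m_2]$ for which
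\begin{equation}\label{eq:stop}
\beta_m+\rho\sum_{l\le m}(q_l-\beta_l)^+\delta_l\ge\rho'q_m\min\{z_m,1\}.
\end{equation}
Suppose that there is no such $m$. Then $q_m>0$ for all $m\le m_2$. Define
\[
u_m=\frac{\beta_m}{q_m},\qquad G_m=\rho'\min\{z_m,1\}-\rho\sum_{l\le m}(1-u_l)^+\delta_l.
\]
Divide the negation of \eqref{eq:stop} by $q_m$, and use $q_l\ge q_m$ for $l\le m$. This gives
\begin{equation}\label{eq:uG}
0\le u_m<G_m\qquad(m_0\le m\le m_2).
\end{equation}

For $m_0<m\le m_1$, we use \eqref{eq:uG} and $G_m\le G_{m-1}+\rho'/R$ to obtain
\[
G_m-G_{m-1}\le(\rho'-\rho+\rho G_m)\delta_m\le\rho(G_{m-1}+\xi)\delta_m,
\qquad\xi\coloneqq\frac{e^{-\rho}}4+\frac{\rho'}R.
\]
Thus $G_m+\xi\le(G_{m-1}+\xi)e^{\rho\delta_m}$. Since $G_{m_0}\le2\rho'/R$ and $z_{m_1}-z_{m_0}\le1$,
\[
G_{m_1}\le e^\rho\Bigl(\frac{2\rho'}R+\xi\Bigr)\le\frac14+\frac{3K^3}R=\frac12.
\]
After $m_1$, the sequence $G_m$ is non-increasing. By \eqref{eq:uG}, $u_m<1/2$, and so $G_m\le G_{m-1}-\delta_m/2$ for $m_1<m\le m_2$. As $z_{m_2}-z_{m_1}\ge1$, we get $G_{m_2}\le0$. This contradicts \eqref{eq:uG}. \hfill$\blacksquare$

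\emph{Proof of Theorem~\ref{thm:lower}.} Let $(\phi_h)$ be $\rho$-competitive. For each $h$, apply Lemma~\ref{lem:phase} to $\phi_h$ with $k=K$, so that $q=1$. By Lemmas~\ref{lem:forecast} and~\ref{lem:online}, the resulting sequence satisfies
\[
\frac1h\bigl(\En^{\phi_h}(\bm t)-\rho\En^*(\bm t)\bigr)
\ge\Bigl(\frac{\rho_K}{1+2/R}-\rho(1+2/R)\Bigr)\val(\mathcal P)-o(1),
\]
with $\val(\mathcal P)\ge1$. Hence $\rho\ge\rho_K(1+2/R)^{-2}\ge\rho_K-1$.

The capacity $\bar C$ is at most $(12K^3)^{5K}$. Given a large $C$, take the largest $K$ for which this bound is at most $C$. Then $\ln C=O(K\ln K)$, and \eqref{eq:rhoK} gives $\rho\ge\ln\ln C-O(1)$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:index}}\label{app:index}

Each cluster has $h$ components, and $\mu_i(n)=n$. Cluster 1 has capacity $C$, with $\varepsilon_1(n)=0$ for $n<C$ and $\varepsilon_1(C)=1$. Cluster 2 has capacity $1$, with $\varepsilon_2(1)=\sigma\coloneqq C^{-1/2}$. Fix $\rho<\sqrt C$. One of the following two cases holds for infinitely many $h$.

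Suppose first that some state $n\le C-1$ of cluster 1 ranks below the empty state of cluster 2. Take one burst of $Ch$ jobs. No component of cluster 1 passes state $n$ until cluster 2 is full. If cluster 2 were not full after the burst, the farm would hold fewer than $nh+h\le Ch$ jobs, which is impossible. The policy therefore uses energy at least $\sigma h$. Placing all jobs in cluster 1 uses energy $h/C$, and $\sigma>\rho/C$.

Suppose instead that all these states rank above the empty state of cluster 2. Then cluster 2 receives a job only when cluster 1 is full. Choose $\zeta\in(0,1)$ and $T$ with $(1-\zeta)T>\rho\sigma(T+1)$. Take a burst of $\lfloor(C-\zeta)h\rfloor$ jobs at time $0$, followed by evenly spaced arrivals at rate $(C-\zeta)h$ until time $T$.

With unlimited capacity, the number of jobs at any time in $[0,T]$ is a sum of $O(h)$ independent indicators, with mean $(C-\zeta)h+O(1)$. Apply Hoeffding's inequality just before and after each arrival and at time $T$. With probability $1-o(1)$, the number stays within $h^{2/3}$ of $(C-\zeta)h$ from the initial burst until $T$.

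On this event no job is lost, cluster 1 is never full, and the index policy leaves cluster 2 empty. At least $|\bm N|-(C-1)h$ components of cluster 1 are then in state $C$. The energy is thus at least $(1-\zeta)hT-o(h)$. Now consider a policy that raises a component to state $C$ only when it has no alternative. On the same event it never does so, and its energy is at most $\sigma h(T+1)+o(h)$. By the choice of $\zeta$ and $T$, the family is not $\rho$-competitive. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:hazard}}\label{app:hazard}

Run MPMR with nominal service rates $\mu_i(n)=\theta n$ and the corresponding prices, with one change. When a job completes at an age with hazard rate $\vartheta$, replace it by a booking with probability $1-\theta/\vartheta$. Each job and each booking then lowers the level of its component at rate $\theta$. The levels therefore drop at the rates used in Appendix~\ref{app:upper}.

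Give each job the same size in the benchmark, which is not slowed. Both systems then hold the same jobs, so \eqref{eq:order} holds with equality and Lemma~\ref{lem:move} applies. A benchmark component with $n$ jobs completes one with intensity in $[\theta n,\chi\theta n]$. Since $\partial_yf\ge0$, the lower limit shows that \eqref{eq:drift}, with $\kappa=1$, is an upper bound on the drift apart from remainders. Hence \eqref{eq:between} holds with $\kappa=1$.

By the upper limit and the argument of Appendix~\ref{app:price}, the nominal prices of the benchmark's admissions have expected sum at most $\chi\En^{\rm b}$. Thus \eqref{eq:bench} is replaced by $\chi\bar\rho\,\En^{\rm b}$. The final summation in Appendix~\ref{app:upper} gives the result. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}

In each example, every cluster has $h$ components.

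(a) Take three clusters of capacity $1$, with service rates $1,\kappa,1$ and prices $0,1,W$. For a single burst of $h$ jobs at time $0$, we have $\En^*_s=0$. A competitive policy must therefore place all but $o(h)$ of these jobs in cluster 1, in expectation.

Add a burst of $\lfloor(2-e^{-\kappa/s})h\rfloor$ jobs at time $1$. The slowed benchmark can put the first burst in cluster 2. All but $O(\sqrt h)$ jobs of the second burst, in expectation, then fit into clusters 1 and 2. Hence $\En^*_s\le2sh+o(h)$. Just before time $1$, the online policy holds at least $e^{-1}h-o(h)$ jobs in expectation. After the burst, cluster 3 therefore holds at least $(e^{-1}-e^{-\kappa/s})h-o(h)$ jobs in expectation. Since $s<\kappa$, we can choose $W$ so that $W(e^{-1}-e^{-\kappa/s})>2s\rho$.

(b) Take three clusters of capacity $1$, with unit service rates and prices $0,0,1$. Class $0$ may use every cluster, and class $l\in\{1,2\}$ may use clusters $l$ and $3$. Send $h$ jobs of class $0$ at time $0$. For some $l\in\{1,2\}$, the policy places at least $h/2$ of them in clusters $l$ and $3$, in expectation. Immediately send $h$ jobs of class $l$. No job is lost, and cluster 3 ends up with at least $h/2$ jobs in expectation. A forecast policy sends class $0$ to cluster $3-l$ and uses no energy.

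(c) All jobs have size $1$. Cluster 1 has capacity $2$, with $\varepsilon_1(1)=0$ and $\varepsilon_1(2)=1$. Cluster 2 has capacity $1$ and zero power. Fix $0<\tau<1/(4\rho)$, and consider two sequences of bursts of $h$ jobs each. The first has bursts at times $0,\frac12,1-\tau$. The second has bursts at times $0,\frac12,1,\frac32-\tau$. Departures precede simultaneous arrivals.

A forecast policy can use energy $\tau h$ on either sequence. It spreads over cluster 1, one job per component, both the last burst and the burst that leaves $\tau$ time units after the last burst arrives. It sends all other jobs to cluster 2.

For an online policy, let $G$ be the expected number of components of cluster 1 that receive a job at time $\frac12$. This number is the same for both sequences. In both, the farm is full after the last burst. In the first sequence, each of these components holds two jobs for at least half a time unit. In the second, each of the remaining components of cluster 1 holds two jobs from the last two bursts, again for at least half a time unit. The two energies are thus at least $G/2$ and $(h-G)/2$. One of them is at least $h/4$, and $1/4>\rho\tau$. \hfill$\blacksquare$

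\end{document}
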